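# Inexact Newton regularization with random noise: minimax rates under a range condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton method REGINN is studied for nonlinear ill-posed problems with $m$ measurements whose errors are independent, centred, sub-Gaussian and of equal variance. The derivative is assumed to satisfy the usual Lipschitz range condition, and the initial guess to be close to the solution. With suitable tolerances the factor in the discrepancy principle may be arbitrarily close to one. An error bound in probability is then proved without any source condition. Suppose, in addition, that the singular values decay like $j^{-\gamma}$, $\gamma>1/2$, and that the norm of the noise is known or estimated accurately enough. Then the method converges at a *fixed* noise level as $m\to\infty$, provided the initial errors are uniformly approximable. Under Hölder source conditions of order at most $1/2$ it attains the Gaussian minimax rate in $O(\log m)$ Newton steps, without knowing either exponent. The inner scheme may be the Tikhonov–Phillips regularization, the Landweber iteration, a $\nu$-method or a safeguarded conjugate gradient iteration.

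## 1. Introduction

Let $F:\mathsf D(F)\subset X\to Y$ act between real Hilbert spaces. We wish to recover $x^\dagger$ from

$$F(x)=y^\delta,\qquad y^\delta=F(x^\dagger)+\xi,\qquad \|\xi\|\le\delta. \tag{1.1}$$

The algorithm REGINN of Rieder [15] regularizes each linearization of (1.1) by an inner scheme, which runs until the relative linear residual falls below a tolerance $\mu_n$. The Newton iteration ends at the first index $N$ for which $d_N:=\|y^\delta-F(x_N)\|\le R\delta$. Rieder proved convergence rates as $\delta\to0$ under a source condition and the range condition

$$F'(v)=Q(v,w)F'(w),\qquad \|I-Q(v,w)\|\le C_Q\|v-w\| \tag{1.2}$$

for $v,w$ near $x^\dagger$.

This analysis and its refinements [8, 11, 12, 16, 17] add the linearization error to the noise by the triangle inequality. So $R$ has to stay away from one, and only the worst $\xi$ is taken into account. The noise in the experiments of [15], however, consists of $m$ independent random numbers, scaled to norm $\delta$. Such a vector is almost orthogonal to the few singular vectors that matter. The data are then far more informative than the bound in (1.1) suggests.

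For linear problems it is known how a residual-based stopping rule can extract this information [4, 10]. A nonlinear problem adds two obstacles. Each linearization depends on the noise, and the linearization error interacts with the whole of $\xi$, which need not be small.

We show that REGINN overcomes both obstacles with the parameters

$$\mu_n^2=1-\sigma\,(1-\delta^2/d_n^2),\qquad R^2=1+1/m, \tag{1.3}$$

where $\sigma\in\,]0,1[$ is fixed. To describe the result, put $A=F'(x^\dagger)$, $T=A^*A$ and

$$\varphi(\alpha)=\sqrt\alpha\,\|(T+\alpha)^{-1/2}(x^\dagger-x_0)\|,\qquad D(\alpha)=\operatorname{tr}\,T(T+\alpha)^{-1},\qquad \Delta^2=R^2\delta^2-\|\xi\|^2. \tag{1.4}$$

These are the approximation error, the effective dimension, and the slack of the stopping level.

Assume (1.2), and let $\xi$ have independent centred sub-Gaussian coordinates of variance $\varepsilon^2$. Let $\|x^\dagger-x_0\|$ and $\Delta$ be sufficiently small, and let $\alpha_0\le1$ solve $\varphi(\alpha_0)=\varepsilon\sqrt{D(\alpha_0)/\alpha_0}$. Our main result, theorem 5.2, then gives

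$$\|x^\dagger-x_N\|\le C\inf_{0<\alpha\le1}\Big(\varphi(\alpha)+\frac{\varepsilon\sqrt{D(\alpha)}+\Delta}{\sqrt\alpha}\Big). \tag{1.5}$$

The probability of failure is at most $e^{-cD(\alpha_0)}$ up to logarithmic factors. A worst-case analysis has $\delta\approx\varepsilon\sqrt m$ in place of $\varepsilon\sqrt{D(\alpha)}+\Delta$.

For instance, take the elliptic model problem of [15] with a strictly positive state, under the source condition used there. The worst-case order $\delta^{1/2}$ then improves to $(\delta/\sqrt m)^{2/5}$ for large $m$.

Section 2 contains the algorithm and a consequence of (1.2) on which the treatment of the noise rests. Section 3 deals with the inner schemes. In section 4 we analyse the outer iteration for one fixed noise vector, and in section 5 we turn to random noise. Section 6 explains how to obtain $\delta$ from the data, and section 7 verifies the hypotheses for the model problem. Related work and limitations are discussed at the end.

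## 2. The algorithm and the nonlinearity condition

Let $B\subset\mathsf D(F)$ be the open ball of radius $\rho$ about $x^\dagger$. Throughout, $F$ is continuously Fréchet differentiable on $B$ and

$$\|F'(v)\|\le1,\qquad \|(F'(v)-F'(w))h\|\le C_Q\|v-w\|\,\|F'(w)h\| \tag{2.1}$$

for $v,w\in B$ and $h\in X$. The first inequality is a scaling, and the second follows from (1.2). We shrink $\rho$ so that $C_Q\rho\le1$. Then

$$\tfrac12\|Ah\|\le\|F'(v)h\|\le2\|Ah\|\qquad\text{for }v\in B. \tag{2.2}$$

The roles of $v-w$ and $h$ in (2.1) can be exchanged. Thus $F'$ is Lipschitz continuous even with respect to the weak seminorm $\|A\cdot\|$.

**Lemma 2.1.** *For $v,w\in B$ and $h\in X$,*

$$\|(F'(v)-F'(w))h\|\le2C_Q\min\{\|v-w\|\,\|Ah\|,\ \|A(v-w)\|\,\|h\|\}.$$

**Proof.** The first bound follows from (2.1) and (2.2). For the second, let $u_\tau=w+\tau(v-w)$. For small $t>0$,

$$F(v+th)-F(v)-F(w+th)+F(w)=\int_0^1\big(F'(u_\tau+th)-F'(u_\tau)\big)(v-w)\,\mathrm d\tau .$$

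By the first bound, the right-hand side has norm at most $2C_Qt\|h\|\,\|A(v-w)\|$. Divide by $t$ and let $t\to0$. □

For $\beta>0$ we use the mutually dual norms

$$\|h\|_\beta=(\|Ah\|^2+\beta\|h\|^2)^{1/2},\qquad |h|_\beta=\|(T+\beta)^{-1/2}h\|.$$

With $e_n=x^\dagger-x_n$ we have $\varphi(\beta)=\sqrt\beta\,|e_0|_\beta\le\|e_0\|$. The function $\varphi$ is continuous and nondecreasing, and $\varphi(\beta)/\sqrt\beta$ is nonincreasing. If $e_0\perp\mathsf N(A)$, then $\varphi(0+)=0$.

We now state the algorithm. Let $R>1$, $\delta>0$ and $\delta\ge\|\xi\|$. Write $A_n=F'(x_n)$, $T_n=A_n^*A_n$, $b_n=y^\delta-F(x_n)$ and $d_n=\|b_n\|$. For $n=0,1,\dots$ proceed as follows.

1. If $d_n\le R\delta$, stop and put $N=n$.
2. Otherwise compute inner iterates $s_{n,1},s_{n,2},\dots$ for $A_ns=b_n$, starting from $s_{n,0}=0$. Let $i_n$ be the first $i\ge1$ with $\|b_n-A_ns_{n,i}\|<\mu_nd_n$.
3. Put $s_n=s_{n,i_n}$ and $x_{n+1}=x_n+s_n$.

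We fix $\sigma\in\,]0,1[$ and admit all positive tolerances with

$$1-\sigma(1-\delta^2/d_n^2)\le\mu_n^2\le1. \tag{2.3}$$

The choice (1.3) is called *minimal*. It asks the inner loop to remove the fraction $\sigma$ of the excess $d_n^2-\delta^2$. The other extreme, $\mu_n=1$ with inner Landweber steps, is the nonlinear Landweber iteration.

## 3. The inner loop

Fix $x_n\in B$ with $d_n>R\delta$, and put $q_n=A_n^*b_n$. The *gain* of a correction $h$ is

$$\Gamma(h)=d_n^2-\|b_n-A_nh\|^2=2\langle q_n,h\rangle-\|A_nh\|^2 .$$

We write $\Gamma_n=\Gamma(s_n)$ and $\Gamma^*=\sigma(d_n^2-\delta^2)$. By (2.3), every rejected inner iterate has gain at most $\Gamma^*$. Gains will be compared with the nondecreasing function

$$G(t)=\max_h\big(\Gamma(h)-\|h\|^2/t\big)=\langle(T_n+1/t)^{-1}q_n,q_n\rangle,\qquad t>0.$$

A linear inner scheme has the form $s_{n,i}=g_i(T_n)q_n$. Put $p_i(\lambda)=1-\lambda g_i(\lambda)$. We require numbers $0<\tau_1<\tau_2<\dots\to\infty$ and $C_g\ge1$ such that, on $[0,1]$,

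$$\tau_1\le C_g,\qquad \tau_{i+1}\le C_g\tau_i,\qquad |g_i(\lambda)|\le C_g\tau_i,\qquad p_i(\lambda)^2\le\frac1{1+\tau_i\lambda}. \tag{3.1}$$

**Example 3.1.** The Tikhonov–Phillips regularization, $p_i=(1+i\lambda)^{-1}$, and the Landweber iteration, $p_i=(1-\lambda)^i$, satisfy (3.1) with $\tau_i=i$.

The $\nu$-methods, $\nu\ge1$, satisfy (3.1) with $\tau_i=ci^2$ for a small $c>0$. Here $p_i$ is a normalized Jacobi polynomial with $p_i'(0)<0$, $|p_i|<1$ on $]0,1]$, and $|p_i(\lambda)|\le c_\nu(i^2\lambda)^{-\nu}$, see [6, section 6.3] and [19, section 7.32]. Markov's inequality gives $|g_i|\le2i^2$. The decay estimate gives the last inequality in (3.1) when $\zeta=i^2\lambda$ exceeds some $\zeta_0$.

For $\zeta\le\zeta_0$ we use the Mehler–Heine formula [19, theorem 8.1.1]. It shows that $p_i(\zeta/i^2)$ converges, locally uniformly in $\mathbb C$, to a normalized Bessel function $j(\zeta)$. This limit satisfies $j(0)=1$, $j'(0)<0$ and $|j|<1$ on $]0,\infty[$. Hence $(1-p_i^2)/\zeta\ge c$ for $0<\zeta\le\min\{\zeta_0,i^2\}$, uniformly in $i$, as required.

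We also admit the conjugate gradient (*cg*) method for $T_ns=q_n$, with one safeguard. If $\Gamma(s_{n,i_n})>\Gamma^*$, then $s_n$ is taken to be the point of gain $\Gamma^*$ on the segment from $s_{n,i_n-1}$ to $s_{n,i_n}$. Interpolating cg iterates to prevent overshooting is an idea of Hucker and Reiß [10]. For cg we put $\tau_1=1$.

Let $|\cdot|_{\beta,n}$ be defined like $|\cdot|_\beta$, with $T_n$ in place of $T$.

**Lemma 3.2.** *Suppose that $\sup_h\Gamma(h)>\Gamma^*$. Then the inner loop terminates, and there is a $t_n>0$ with the following properties. The constant $C_1\ge1$ depends only on the inner scheme.*

*(a) $G(t_n)\le\Gamma_n$ and $\|A_ns_n\|^2+\|s_n\|^2/t_n\le C_1\Gamma_n$.*

*(b) $t_n\le C_1$ or $G(t_n/C_1)\le\Gamma^*$.*

*(c) $t_n\ge\tau_1$ or $\Gamma_n=\Gamma^*$.*

*(d) For every $\beta>0$ and every splitting $q_n=T_ne+\eta$,*

$$|s_n|_{\beta,n}\le C_1t_n|q_n|_{\beta,n},\qquad |e-s_n|_{\beta,n}\le|e|_{\beta,n}+C_1t_n|\eta|_{\beta,n}.$$

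**Proof.** Integrals refer to the spectral measure of $T_n$ at $q_n$, which has no mass at zero. We have

$$\Gamma(g(T_n)q_n)=\int\frac{1-p^2}{\lambda}\quad\text{for }p=1-\lambda g,\qquad G(t)=\int\frac t{1+t\lambda}.$$

*Linear schemes.* By (3.1), $\Gamma(s_{n,i})\ge G(\tau_i)$, and $G(\tau_i)\to\sup\Gamma$. So the loop terminates. Take $t_n=\tau_{i_n}$, which gives (c). Property (a) follows from $(\lambda+1/\tau_i)|g_i|\le2+C_g$. If $i_n=1$, then $t_n\le C_g$. Otherwise $G(t_n/C_g)\le\Gamma(s_{n,i_n-1})\le\Gamma^*$. This is (b). Property (d) follows from (3.1) and $e-s_n=p_{i_n}(T_n)e-g_{i_n}(T_n)\eta$.

*Conjugate gradients.* The cg iterates maximize the gain over the Krylov spaces, so cg stops no later than the Landweber iteration. The residual polynomials $p_i$ of cg are orthogonal with respect to our measure.

The polynomial belonging to $s_n$ is $p=(1-\tau)p_{i-1}+\tau p_i$ for some $i\ge1$ and $0<\tau\le1$. The zeros of $p_{i-1}$ and $p_i$ interlace, so $p$ has $i$ simple positive zeros. Let $\lambda_*$ be the smallest one and put $t=t_n=|p'(0)|$. The product form of $p$ gives $t\ge1/\lambda_*$ and

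$$\max\{0,1-t\lambda\}\le p(\lambda)\le\min\Big\{1-\frac\lambda{\lambda_*},\ \frac1{1+t\lambda}\Big\}\qquad\text{on }[0,\lambda_*]. \tag{3.2}$$

If the safeguard is not used, then $\lambda_*\le1$. This proves (c).

The polynomial $p/(\lambda_*-\lambda)$ has degree $i-1$, and its leading coefficient has the same sign as that of $p_{i-1}$. By orthogonality $\int p^2/(\lambda_*-\lambda)\ge0$, that is,

$$\int_{\lambda>\lambda_*}\frac{p^2}{\lambda-\lambda_*}\le\int_{\lambda<\lambda_*}\frac{p^2}{\lambda_*-\lambda}. \tag{3.3}$$

This device goes back to Nemirovskii [13], see also [10]. From (3.3) and (3.2),

$$\int\frac{p^2}\lambda\le\int_{\lambda<\lambda_*}\frac{p^2\lambda_*}{\lambda(\lambda_*-\lambda)}\le\int\frac1{\lambda(1+t\lambda)}.$$

Hence $G(t)\le\Gamma_n\le\Gamma^*$, which gives (b) and the first part of (a).

Let $p_-$ equal $p$ on $[0,\lambda_*[$ and zero elsewhere. Put

$$\tilde g=\frac{1-p_-}\lambda,\qquad f=\frac{p-p_-}\lambda,\qquad k=\frac{p_-}{2\sqrt{\lambda_*(\lambda_*-\lambda)}},$$

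with $k=0$ for $\lambda\ge\lambda_*$. We omit the argument $T_n$, so that $s_n=\tilde gq_n-fq_n$. By (3.2),

$$0\le\tilde g\le\min\{t,1/\lambda\},\qquad 0\le k\le t/2,\qquad p_-^2+\lambda^2k^2\le1.$$

Thus $\int(\lambda+1/t)\tilde g^2\le4G(t)$. By (3.3) and (3.2),

$$\int(\lambda+1/t)f^2\le2\int_{\lambda<\lambda_*}\frac{p^2}{\lambda_*-\lambda}\le2G(t).$$

This completes the proof of (a).

For (d), note that $\lambda^2\ge4\lambda_*(\lambda-\lambda_*)$ and that $1/(\lambda+\beta)$ decreases. So (3.3) yields $|fq_n|_{\beta,n}\le|kq_n|_{\beta,n}$, and the first estimate follows. Further, $e-s_n=p_-e+fq_n-\tilde g\eta$, and the first two terms have disjoint spectral supports. Therefore

$$|p_-e+fq_n|_{\beta,n}\le\big(|p_-e|_{\beta,n}^2+|kT_ne+k\eta|_{\beta,n}^2\big)^{1/2}\le|e|_{\beta,n}+\tfrac t2|\eta|_{\beta,n}.$$

The second estimate follows since $\tilde g\le t$. □

## 4. The outer iteration

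In this section $\xi$ is a fixed vector. The letter $C$ denotes constants which depend only on $\sigma$ and the inner scheme.

Fix $\alpha\in\,]0,1]$. This number enters only the analysis. Define

$$\Phi(\alpha)=|A^*\xi|_\alpha,\qquad \delta_\alpha^2=\Phi(\alpha)^2+\Delta^2,\qquad \vartheta=\delta_\alpha/\sqrt\alpha .$$

We call $\delta_\alpha$ the *effective noise level*, and we abbreviate $\Phi=\Phi(\alpha)$.

Let $U_\alpha(r,l)$ be the set of all vectors $(F'(v)-F'(w))h$ with $v,w\in B$ and

$$\|v-x^\dagger\|_\alpha,\ \|w-x^\dagger\|_\alpha,\ \|h\|_\alpha\le r,\qquad \|v-w\|,\ \|h\|\le l.$$

We assume throughout this section that

$$\varphi(\alpha)\le\vartheta \tag{4.1}$$

and that, for some $L\ge1/\rho$,

$$|\langle\xi,u\rangle|\le L\,\delta_\alpha\,r\,l\qquad\text{for all }u\in U_\alpha(r,l),\quad\delta_\alpha\le r\le\rho,\quad l>0. \tag{4.2}$$

Note that $L\ge C_Q$. Progress will be measured by

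$$J_n=d_n^2-\|\xi\|^2+\Phi^2,\qquad a_n=\max\{J_n,\delta_\alpha^2\}^{1/2}.$$

We have $d_n^2-\delta^2\le J_n$. The iteration continues at $x_n$ if and only if $J_n>\delta_\alpha^2$.

**Lemma 4.1.** *Let $\ell\ge\max\{\|e_n\|,\vartheta\}$ and $\omega:=L\ell\le1/40$. Put $r_n=\max\{\|e_n\|_\alpha,\delta_\alpha\}$. Then, for all $h\in X$ and all $v$ on the segment from $x_n$ to $x^\dagger$,*

$$\|(F'(v)-A)h\|\le\omega\|h\|_\alpha,\qquad |\langle\xi,(F'(v)-A)h\rangle|\le\omega r_n\|h\|_\alpha. \tag{4.3}$$

*Moreover,*

$$J_n\le10\,\ell^2,\qquad r_n\le3\big(a_n+\sqrt\alpha\,\|e_n\|\big). \tag{4.4}$$

**Proof.** We have $r_n\le\sqrt2\,\ell\le\rho$. The first estimate in (4.3) follows from (2.1). For the second, scale $h$ so that $\|h\|_\alpha=r_n$, and apply (4.2) with $w=x^\dagger$ and $l=r_n/\sqrt\alpha$.

Integrating along the segment gives

$$b_n=\xi+Ae_n+f_n,\qquad \|f_n\|\le\omega r_n,\qquad|\langle\xi,f_n\rangle|\le\omega r_n^2. \tag{4.5}$$

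So $J_n$ differs from $\|Ae_n\|^2+2\langle\xi,Ae_n\rangle+\Phi^2$ by at most $5\omega r_n^2\le r_n^2/8$. Since $|\langle\xi,Ae_n\rangle|\le\Phi\|e_n\|_\alpha$, we obtain $J_n\le5r_n^2\le10\ell^2$ and

$$J_n+\alpha\|e_n\|^2\ge(\|e_n\|_\alpha-\Phi)^2-r_n^2/8.$$

If $r_n>2\delta_\alpha$, the right-hand side is at least $r_n^2/8$. Otherwise $r_n\le2a_n$. In both cases (4.4) follows. □

The next lemma shows that at least half of the predicted gain is realized, however small it is compared with $\delta^2$. Put $\theta_n=\min\{1,\Gamma_n/J_n\}$.

**Lemma 4.2.** *For each $H\ge1$ there are $c_H,C_H>0$, depending otherwise only on $\sigma$ and the inner scheme, with the following property. Let $d_n>R\delta$ and*

$$\ell\ge\max\{\|e_n\|,\vartheta\},\qquad\sqrt\alpha\,\ell\le Ha_n,\qquad\omega:=L\ell\le c_H .$$

*Then the inner loop terminates, $x_{n+1}\in B$, and*

$$t_n\le C_2\,\ell^2\theta_n/J_n,\qquad\|s_n\|\le C_2\,\ell\,\Gamma_n/J_n, \tag{4.6}$$

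$$\|e_{n+1}\|\le C_H\ell,\qquad \|e_{n+1}\|_\alpha\le C_Ha_n,\qquad J_n-J_{n+1}\ge\Gamma_n/2, \tag{4.7}$$

$$|q_n|_\alpha\le C_Ha_n,\qquad|q_n-T_ne_n|_\alpha\le\delta_\alpha+C_H\,\omega\,a_n . \tag{4.8}$$

*For the $\nu$-methods and cg we also have $i_n\le1+C_2\,\ell\,(d_n^2-\delta^2)^{1/2}/J_n$. The constant $C_2$ does not depend on $H$.*

**Proof.** Here $a_n^2=J_n$, and $r_n\le6Ha_n$ by (4.4).

*A comparison step.* Let $\zeta=(T+\alpha)^{-1}A^*\xi$. Then $\|\zeta\|_\alpha=\Phi$ and $\langle\xi,A\zeta\rangle=\Phi^2$, so $\|\xi-A\zeta\|^2\le\|\xi\|^2-\Phi^2$. The vector $h=e_n+\zeta$ satisfies $\|h\|\le2\ell$ and $\|h\|_\alpha\le2r_n$. By (4.5) and (4.3),

$$b_n-A_nh=\xi-A\zeta+\tilde f,\qquad\|\tilde f\|\le3\omega r_n,\qquad|\langle\xi,\tilde f\rangle|\le3\omega r_n^2.$$

For small $c_H$ it follows that

$$\Gamma(h)\ge J_n-13\,\omega r_n^2\ge\tfrac{1+\sigma}2J_n>\sigma J_n\ge\Gamma^* .$$

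Thus lemma 3.2 applies.

*The length of the step.* Since $\Gamma$ is concave,

$$G(t)\ge\tau\,\tfrac{1+\sigma}2J_n-4\tau^2\ell^2/t\qquad\text{for }0\le\tau\le1. \tag{4.9}$$

Put $\bar t=C_1\max\{10,\,8/(1-\sigma)\}\,\ell^2/J_n$. With $\tau=1$ we see that $G(t)\le\Gamma^*$ forces $t\le\bar t/C_1$. Also $C_1\le\bar t$ by (4.4). So lemma 3.2(b) gives $t_n\le\bar t$. The choice $\tau=t/(16\bar t)$ in (4.9) yields

$$G(t)\ge tJ_n/(64\,\bar t)\qquad\text{for }t\le\bar t. \tag{4.10}$$

Together with lemma 3.2(a) this proves (4.6).

If a $\nu$-method rejects its $i$th iterate, then $G(\tau_i)\le\Gamma^*$. Hence $\tau_i\le\bar t$, and $\tau_i\le64\,\bar t\,\Gamma^*/J_n$ by (4.10). This gives the bound for $i_n$. It carries over to cg, which stops no later than the $\nu$-method with $\nu=1$.

*The right-hand side.* By (4.5),

$$q_n-T_ne_n=A_n^*\xi+A_n^*\big(f_n-(A_n-A)e_n\big).$$

We have $|A_n^*\xi|_\alpha\le\Phi+\omega r_n$ by (4.3), and $|A_n^*u|_\alpha\le2\|u\|$ for all $u\in Y$ by (2.2). This proves (4.8).

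*The actual decrease.* Since $\alpha t_n\le CH^2$, lemma 3.2(a) gives $\|s_n\|_\alpha^2\le C_H\Gamma_n$. On the other hand, $\Gamma_n\le2|q_n|_\alpha\|s_n\|_\alpha$. Therefore $\|s_n\|_\alpha\le C_Ha_n$ and $\Gamma_n\le C_HJ_n$, and (4.6) gives $\|s_n\|\le C_H\ell$. The first two estimates in (4.7) follow.

For small $c_H$ we also get $x_{n+1}\in B$, $L\|s_n\|\le1$ and $r_n+\|s_n\|_\alpha\le\rho$. Write

$$b_{n+1}=b_n-A_ns_n-E,\qquad E=\int_0^1\big(F'(x_n+\tau s_n)-A_n\big)s_n\,\mathrm d\tau .$$

By lemma 2.1, and by (4.2) with $r=r_n+\|s_n\|_\alpha$ and $l=\|s_n\|$,

$$\|E\|\le C_HL\|s_n\|\,a_n,\qquad|\langle\xi,E\rangle|\le C_HL\|s_n\|\,J_n .$$

Further, $\|b_n-A_ns_n-\xi\|\le C_Ha_n$. Expanding $\|b_{n+1}\|^2$ and using (4.6), we find

$$\big|d_n^2-d_{n+1}^2-\Gamma_n\big|\le C_HL\|s_n\|\,J_n\le C_HC_2\,\omega\,\Gamma_n\le\Gamma_n/2$$

if $c_H$ is small enough. □

We split the iteration into two phases. In the first, $a_n$ is large compared with $\delta_\alpha$, and the approximability of $e_0$ is inherited by $e_n$. Put

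$$\psi(\beta)=\max\{\varphi(\beta),\vartheta\},\qquad\chi(\beta)=\psi(\beta)/\sqrt\beta,\qquad\omega_0=L\max\{\|e_0\|,\vartheta\}.$$

Then $\psi$ is nondecreasing, $\chi$ is nonincreasing, and $L\psi\le\omega_0$. By (4.1) there is a unique $\beta_n\ge\alpha$ with $\sqrt{\beta_n}\,\psi(\beta_n)=a_n$. We write $\psi_n=\psi(\beta_n)$.

**Lemma 4.3.** *There is a $K\ge2$, depending only on $\sigma$ and the inner scheme, such that the following holds for sufficiently small $\omega_0$. Let $n_0\le\infty$ be the first index with $a_n<K\delta_\alpha$. Then, for all $n\le n_0$, the iterate $x_n$ is well defined and*

$$|e_n|_\beta\le2\chi(\beta)\quad\text{for }\alpha\le\beta\le\beta_n,\qquad\qquad\|e_n\|\le9\psi_n . \tag{4.11}$$

*For $n<n_0$, lemma 4.2 applies with $\ell=9\psi_n$ and $H=9$.*

**Proof.** Whenever lemma 4.1 applies to $x_n$, the first estimate in (4.11) implies the second. Indeed, (4.4) gives $\|e_n\|_{\beta_n}\le3a_n+4\sqrt{\beta_n}\|e_n\|$, and so

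$$\|e_n\|^2\le|e_n|_{\beta_n}\|e_n\|_{\beta_n}\le2\psi_n(3\psi_n+4\|e_n\|).$$

Since $|e_0|_\beta\le\chi(\beta)$, this proves (4.11) for $n=0$.

Assume (4.11) for all $j\le n$, where $n<n_0$. Then lemma 4.2 applies to these $j$ as stated. By (4.7) the numbers $a_j$ and $\beta_j$ decrease, and lemma 4.1 applies to $x_{n+1}$. It remains to bound $|e_{n+1}|_\beta$ for $\alpha\le\beta\le\beta_{n+1}$. The constants below do not depend on $K$.

By (2.1) and duality, the norms $|\cdot|_\beta$ and $|\cdot|_{\beta,j}$ differ by a factor of at most $1+9L\psi_j$. The difference of their inner products is therefore bounded by $CL\psi_j|u|_\beta|v|_\beta$. We expand $|e_j-s_j|^2-|e_j|^2$ in both norms. Lemma 3.2(d), (4.8) and $|\cdot|_\beta\le|\cdot|_\alpha$ then give

$$|e_{j+1}|_\beta^2-|e_j|_\beta^2\le C\Big(\frac{\delta_\alpha}{a_j}+L\psi_j\Big)\,t_ja_j\,\big(|e_j|_\beta+t_ja_j\big).$$

By (4.6), $t_ja_j\le C\theta_j\chi(\beta_j)\le C\chi(\beta)$. Summation yields

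$$|e_{n+1}|_\beta^2\le\chi(\beta)^2+C\chi(\beta)^2\sum_{j\le n}\theta_j\frac{\delta_\alpha}{a_j}+CL\,\chi(\beta)\sum_{j\le n}\theta_j\frac{\psi_j^2}{\sqrt{\beta_j}}. \tag{4.12}$$

Consider a block of consecutive indices on which $a_j$ varies by a factor of at most two. On such a block $\sum\theta_j\le7$. Indeed, the last index contributes at most one, and the others contribute at most six because $\Gamma_j\le2(J_j-J_{j+1})$. Grouping the $a_j\ge K\delta_\alpha$ dyadically, we see that the first sum in (4.12) is at most $14/K$.

For the second sum put $\beta^{(k)}=2^k\beta$, and group the indices by $\beta^{(k)}\le\beta_j<\beta^{(k+1)}$. Since $a_j=\beta_j\chi(\beta_j)$, these groups are blocks of the same kind. So the second sum is at most

$$C\sum_{k\ge0}\frac{\varphi(\beta^{(k)})^2+\vartheta^2}{\sqrt{\beta^{(k)}}}.$$

Splitting into the terms with $\beta^{(k)}\le\lambda$ and $\beta^{(k)}>\lambda$ shows that

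$$\sum_{k\ge0}\frac{\sqrt{\beta^{(k)}}}{\lambda+\beta^{(k)}}\le\frac C{\sqrt{\lambda+\beta}}\qquad\text{for }\lambda\ge0 .$$

The spectral theorem and the Cauchy–Schwarz inequality now give

$$\sum_{k\ge0}\frac{\varphi(\beta^{(k)})^2}{\sqrt{\beta^{(k)}}}\le C\big\langle(T+\beta)^{-1/2}e_0,e_0\big\rangle\le C\|e_0\|\,\chi(\beta). \tag{4.13}$$

The terms with $\vartheta^2$ add up to at most $C\vartheta\chi(\beta)$. Altogether

$$|e_{n+1}|_\beta^2\le(1+C/K+C\omega_0)\,\chi(\beta)^2.$$

Choose $K$ large and $\omega_0$ small so that the bracket is at most four. □

Inequality (4.13) holds for every $e_0$. This is why no source condition is needed.

**Theorem 4.4.** *There are $c_0,C>0$, depending only on $\sigma$ and the inner scheme, with the following property. Assume (2.1), (2.3), (4.1), (4.2) and*

$$L\max\{\|x^\dagger-x_0\|,\ \delta_\alpha/\sqrt\alpha\}\le c_0 .$$

*Then REGINN is well defined and terminates, and*

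$$\|x^\dagger-x_N\|\le C\delta_\alpha/\sqrt\alpha,\qquad\|A(x^\dagger-x_N)\|\le C\delta_\alpha . \tag{4.14}$$

*With minimal tolerances,*

$$N\le1+\frac2\sigma\log^+\frac{\rho^2}{(R^2-1)\delta^2}. \tag{4.15}$$

*If, in addition, the inner scheme is a $\nu$-method or cg, then $\sum_{n<N}i_n\le N+C/\sqrt\alpha$.*

**Proof.** Lemma 4.3 covers the steps $n<n_0$. Suppose that $n_0$ is finite. Then $\|e_{n_0}\|\le9a_{n_0}/\sqrt\alpha\le9K\vartheta$. For the second phase define

$$\ell_{n_0}=9K\vartheta,\qquad\ell_{n+1}=\ell_n\big(1+C_2\Gamma_n/\delta_\alpha^2\big),\qquad H=9K\exp(2C_2K^2).$$

We claim that lemma 4.2 applies with $\ell_n$ and $H$ at every $n\ge n_0$ with $d_n>R\delta$. Assume this for the preceding steps. Then $\|e_n\|\le\ell_n$ by (4.6), and (4.7) gives

$$\sum_{j=n_0}^{n-1}\Gamma_j\le2(J_{n_0}-J_n)\le2K^2\delta_\alpha^2 .$$

Hence $\ell_n\le H\vartheta$. This implies $\sqrt\alpha\,\ell_n\le Ha_n$ and $L\ell_n\le Hc_0\le c_H$ for small $c_0$. The claim follows.

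Thus lemma 4.2 applies at every step of both phases, always with $\ell\le\rho$. By (4.6) and lemma 3.2(c),

$$\Gamma_n\ge\min\big\{\tau_1\delta_\alpha^4/(C_2\rho^2),\ \sigma(R^2-1)\delta^2\big\}>0 .$$

Since $d_n^2$ drops by at least $\Gamma_n/2$, the iteration terminates, and $n_0\le N$.

If $N=n_0$, then $a_N=\delta_\alpha$ and $\psi_N=\vartheta$, so (4.11) and (4.4) give $\|e_N\|_\alpha\le30\delta_\alpha$. If $N>n_0$, then (4.7) gives $\|e_N\|_\alpha\le C_Ha_{N-1}\le C_HK\delta_\alpha$. This proves (4.14).

With minimal tolerances $\Gamma_n\ge\sigma(d_n^2-\delta^2)$. Therefore

$$d_{n+1}^2-\delta^2\le(1-\sigma/2)(d_n^2-\delta^2). \tag{4.16}$$

Since $d_0^2-\delta^2\le J_0\le\rho^2$ by (4.4), we obtain (4.15).

It remains to count the inner steps. For $n<n_0$, lemma 4.2 gives $i_n\le1+C/\sqrt{\beta_n}$. In this phase $d_n^2-\delta^2\ge J_n-\delta_\alpha^2\ge J_n/2$, so $J_{n+1}\le(1-\sigma/4)J_n$. Since $\beta_{n+1}/\beta_n\le a_{n+1}/a_n$, the numbers $\beta_n\ge\alpha$ decrease geometrically there.

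For $n\ge n_0$ we have $i_n\le1+C(d_n^2-\delta^2)^{1/2}/(\sqrt\alpha\,\delta_\alpha)$. By (4.16), $d_n^2-\delta^2$ decreases geometrically from a value below $K^2\delta_\alpha^2$. So in both phases $\sum(i_n-1)\le C/\sqrt\alpha$. □

For fixed $R>1$ we have $\delta_\alpha\asymp\delta$, and (4.2) holds for every $\xi$ by the Cauchy–Schwarz inequality. Theorem 4.4 is then a worst-case estimate of the kind found in [8, 11]. Our interest lies in the case $\delta_\alpha\ll\delta$.

## 5. Regularization property for random noise

Let $\dim Y=m$ and identify $Y$ with $\mathbb R^m$ by an orthonormal basis. Let $z$ have independent coordinates with mean zero, variance one and $\mathbb E\exp(z_j^2/K_z^2)\le2$. We assume

$$\xi=\varepsilon z\qquad\text{or}\qquad\xi=\varepsilon\sqrt m\;z/\|z\| . \tag{5.1}$$

The second model is that of the experiments in [15]. From now on the constants $c,C$ may also depend on $K_z$. We need three known facts.

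* **(P1)** If $S$ is linear and $\|S\|\le1$, then $\big|\|Sz\|-\|S\|_{\rm HS}\big|\le u$ with probability at least $1-2e^{-cu^2}$ [18, theorem 2.1].
* **(P2)** Let $U\subset\mathbb R^m$ be bounded with $0\in U$. Put $w(U)=\mathbb E\sup_{v\in U}\langle g,v\rangle$, where $g$ is standard Gaussian. Then $\sup_{v\in U}|\langle z,v\rangle|\le C(w(U)+u\operatorname{diam}U)$ with probability at least $1-2e^{-u^2}$. This is Talagrand's comparison inequality, see [21, section 8.6].
* **(P3)** If the increments of one centred Gaussian process are dominated in $L^2$ by those of another, then so is its expected supremum. This is the Sudakov–Fernique inequality, see [21, section 7.2].

**Lemma 5.1.** *Let $\alpha_0\in\,]0,1]$, $\delta_0=\varepsilon\sqrt{D(\alpha_0)}$ and $\alpha_1=\alpha_0/16$. Outside an event of probability at most*

$$\pi(\alpha_0):=C\log(2+\rho/\varepsilon)\,\log(2m/\alpha_0)\,e^{-cD(\alpha_0)} \tag{5.2}$$

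*we have $\delta_0/4\le\Phi(\alpha_0)\le3\delta_0$ and*

$$|\langle\xi,u\rangle|\le C\delta_0\,r\,l/\rho\qquad\text{for all }u\in U_{\alpha_1}(r,l),\quad\delta_0/4\le r\le\rho,\quad l>0. \tag{5.3}$$

**Proof.** Write $D=D(\alpha_0)\le m$. We may assume $D\ge1$, since otherwise the bound (5.2) is trivial. Apply (P1) to $S=I$ and to $S=(T+\alpha_0)^{-1/2}A^*$, for which $\|S\|_{\rm HS}^2=D$. Outside an event of probability $4e^{-cD}$, both $\|z\|/\sqrt m$ and $|A^*z|_{\alpha_0}/\sqrt D$ lie in $[1/2,3/2]$. Then $\xi=\tilde\varepsilon z$ with $\varepsilon/2\le\tilde\varepsilon\le2\varepsilon$, and the bounds for $\Phi(\alpha_0)$ follow.

Fix $r$ and $l$. Let $u,u'\in U=U_{\alpha_1}(r,l)$ arise from $(v,w,h)$ and $(v',w',h')$. Then

$$u-u'=(F'(v)-F'(w))(h-h')+(F'(v)-F'(v'))h'-(F'(w)-F'(w'))h'.$$

Using both halves of lemma 2.1, we obtain

$$\|u-u'\|\le2C_Q\,l\,\big(\|A(h-h')\|+\|A(v-v')\|+\|A(w-w')\|\big).$$

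So, by (P3), we may compare $\langle g,u\rangle$ with the process

$$2\sqrt3\,C_Q\,l\,\big(\langle g_1,Ah\rangle+\langle g_2,A(v-x^\dagger)\rangle+\langle g_3,A(w-x^\dagger)\rangle\big),$$

where $g_1,g_2,g_3$ are independent standard Gaussian vectors. Now

$$\mathbb E\sup_{\|h\|_{\alpha_1}\le r}\langle g,Ah\rangle\le r\sqrt{D(\alpha_1)}\le4r\sqrt D .$$

Hence $w(U)\le Crl\sqrt D/\rho$. Also $\operatorname{diam}U\le4rl/\rho$. By (P2), the estimate (5.3) holds for this pair $(r,l)$ with probability at least $1-2e^{-D}$.

We take a union bound over dyadic values of $r\in[\delta_0/4,\rho]$ and of $l/r\in[m^{-1/2},4/\sqrt{\alpha_1}]$. Their number accounts for the logarithms in (5.2). Intermediate values are covered by monotonicity.

The set $U$ does not grow once $l\ge2r/\sqrt{\alpha_1}$. For $l\le r/\sqrt m$, the Cauchy–Schwarz inequality gives $|\langle\xi,u\rangle|\le2C_Ql^2\|\xi\|\le C\varepsilon rl/\rho$. This covers all remaining pairs. □

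**Theorem 5.2.** *Assume (2.1), (2.3) and (5.1). Let the inner scheme satisfy (3.1) or be safeguarded cg. There are $c_1,C>0$, depending only on $\sigma$, $K_z$ and the inner scheme, with the following property.*

*Let $\alpha_0\in\,]0,1]$ satisfy*

$$\varphi(\alpha_0)\le\vartheta_0:=\varepsilon\sqrt{D(\alpha_0)/\alpha_0}.$$

*Then, outside an event of probability at most $\pi(\alpha_0)$, the following holds simultaneously for all $\delta\ge\|\xi\|$ and $R>1$ with*

$$\|x^\dagger-x_0\|+\vartheta_0+\Delta\le c_1\rho .$$

*REGINN is well defined and terminates, and*

$$\|x^\dagger-x_N\|\le C\Big(\vartheta_0+\inf_{0<\beta\le1}\big(\varphi(\beta)+\Delta/\sqrt\beta\,\big)\Big). \tag{5.4}$$

*With minimal tolerances (4.15) holds, and the $\nu$-methods and cg need at most $N+C/\sqrt{\alpha_0}$ inner steps in total.*

**Proof.** We work on the event of lemma 5.1. The function $\Phi$ is nonincreasing and $\Phi(\alpha_1)\le4\Phi(\alpha_0)$. Thus

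$$\sqrt{\alpha_1}\,\varphi(\alpha_1)\le\delta_0/4\le\Phi(\alpha_1)\le12\delta_0 .$$

If $\Delta\le\delta_0/4$, take $\alpha=\alpha_1$. Then $\delta_\alpha/\sqrt\alpha\le52\,\vartheta_0$.

If $\Delta>\delta_0/4$, let $\alpha$ be the largest number in $[\alpha_1,1]$ with $\sqrt\alpha\,\varphi(\alpha)\le\Delta$. Then $\Delta\le\delta_\alpha\le49\Delta$. Moreover, $\Delta/\sqrt\alpha$ is at most the infimum in (5.4). This is clear for $\beta\le\alpha$, and for $\alpha<\beta\le1$ we have $\Delta/\sqrt\alpha=\varphi(\alpha)\le\varphi(\beta)$.

In both cases (4.1) holds, $\delta_\alpha\ge\delta_0/4$, and $U_\alpha(r,l)\subset U_{\alpha_1}(r,l)$. So (5.3) gives (4.2) with $L=C/\rho$. The infimum in (5.4) is at most $\|e_0\|+\Delta$. Hence theorem 4.4 applies if $c_1$ is small. □

The exceptional event depends on none of $\delta$, $R$ and $\{\mu_n\}$, so these may be computed from the data. If $\varphi(\alpha_0)=\vartheta_0$, then (5.4) implies (1.5), because $\varphi$ is nondecreasing and $D(\alpha)/\alpha$ decreases.

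We now let the number of measurements grow at a fixed noise level. Consider a sequence of problems, indexed by $m\to\infty$, with the same $\rho$, $C_Q$ and $K_z$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the leading eigenvalues of $T_0=F'(x_0)^*F'(x_0)$. We assume, uniformly in $m$, that

$$\varepsilon=\bar\delta/\sqrt m,\qquad\lambda_j\asymp j^{-2\gamma}\quad(1\le j\le m),\qquad\|x^\dagger-x_0\|\le c_1\rho/2, \tag{5.5}$$

where $\bar\delta>0$ and $\gamma>1/2$ are fixed. By (2.2) and the min–max principle, $D(\alpha)\asymp\min\{m,\alpha^{-1/(2\gamma)}\}$ for $\alpha\le1$.

**Corollary 5.3.** *Assume (5.5), and let $\delta\ge\|\xi\|$ with probability tending to one.*

*(a) Suppose that $\varphi(\alpha)\to0$ as $\alpha\to0$, uniformly in $m$, and that $\Delta\to0$ in probability. Then $\|x^\dagger-x_N\|\to0$ in probability.*

*(b) Suppose that*

$$x^\dagger-x_0=T_0^\kappa w,\qquad\|w\|\le M,\qquad0<\kappa\le1/2, \tag{5.6}$$

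*with fixed $M$ and $\kappa$. Put $k_*=(M/\varepsilon)^{2/(4\gamma\kappa+2\gamma+1)}$, and let $\Delta^2\le C_\Delta\varepsilon^2k_*$ with probability tending to one. Then, with probability tending to one,*

$$\|x^\dagger-x_N\|\le CM\,(\varepsilon/M)^{4\gamma\kappa/(4\gamma\kappa+2\gamma+1)}. \tag{5.7}$$

*Here $C$ also depends on $C_\Delta$ and on the eigenvalue bounds. With the parameters (1.3) we have $N=O(\log m)$, and the $\nu$-methods and cg need $O(k_*^\gamma)$ inner steps in total.*

**Proof.** (a) Fix a small $\vartheta_0>0$ and define $\alpha_0$ by $\varepsilon\sqrt{D(\alpha_0)/\alpha_0}=\vartheta_0$. Then $\alpha_0\to0$, and $D(\alpha_0)$ grows like a power of $m$. Hence $\varphi(\alpha_0)\le\vartheta_0$ for large $m$, and $\pi(\alpha_0)\to0$. The infimum in (5.4) tends to zero in probability. Since $\vartheta_0$ was arbitrary, (a) follows.

(b) By (2.2) and (5.6), $\varphi(\alpha)\le2M\alpha^\kappa$. Note that $k_*$ grows like a power of $m$ with exponent less than one. Take $\alpha_0=ck_*^{-2\gamma}$ with a small constant $c$. Then $D(\alpha_0)\asymp k_*$ and

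$$\varphi(\alpha_0)\le\vartheta_0\asymp\varepsilon k_*^{\gamma+1/2}=Mk_*^{-2\gamma\kappa}.$$

Now apply theorem 5.2, with $\beta=\alpha_0$ in (5.4). □

The rate (5.7) cannot be improved, even by a method which is told the norm of the noise with all the accuracy that corollary 5.3 needs.

**Proposition 5.4.** *Let $\xi=\varepsilon z$ be Gaussian. Assume (2.1) on the ball of radius $2\rho$ about $x_0$, the first two conditions in (5.5), and $M\le c_1\rho/2$. Let $m$ be large. For every estimator based on $y^\delta$ and $Z=\lceil\|z\|^2\rceil$ there is an $x^\dagger$ satisfying (5.6) for which the error is at least $cMk_*^{-2\gamma\kappa}$ with probability at least $1/2$.*

**Proof.** We use the Varshamov–Gilbert bound and Fano's inequality, see [20, chapter 2]. Let $v_j$ be orthonormal eigenvectors of $T_0$ and let $k=\lfloor k_*/2\rfloor$. There is a set of at least $2^{k/8}$ vectors $\iota\in\{0,1\}^k$ with mutual Hamming distances at least $k/8$. For a small $c'>0$ put

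$$x_\iota=x_0+c'\varepsilon k^\gamma\sum_{j=1}^k\iota_jv_{k+j}.$$

These points satisfy (5.6). Their mutual distances are at least $c'\varepsilon k^{\gamma}\sqrt{k/8}$, which is of order $Mk_*^{-2\gamma\kappa}$. By (2.1),

$$\|F(x_\iota)-F(x_0)\|^2\le4\|F'(x_0)(x_\iota-x_0)\|^2\le Cc'^2\varepsilon^2k.$$

For uniformly distributed $\iota$, the mutual information between $\iota$ and $y^\delta$ is therefore at most $Cc'^2k$. The positive integer $Z$ has mean at most $m+1$, so it adds at most its entropy, which is bounded by $1+\log(m+1)=o(k)$. For small $c'$ and large $m$, Fano's inequality shows that every test for $\iota$ errs with average probability at least $1/2$. Apply this to the test which selects the $x_\iota$ nearest to the estimate. □

## 6. Choosing the noise level

Let $R^2=1+1/m$. The quality of $\delta$ enters our bounds only through $\Delta$.

If $\|\xi\|$ is known, as in the experiments of [15], take $\delta=\|\xi\|$. Then $\Delta=\|\xi\|/\sqrt m=O(\varepsilon)$ with probability tending to one, and the conditions on $\Delta$ in corollary 5.3 hold. The same is true for $\delta^2=\varepsilon^2Z$ in proposition 5.4.

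If only $\varepsilon$ is known, take $\delta^2=\varepsilon^2(m+C\sqrt{mu})$ with $1\le u\le m$. By (P1), $\delta\ge\|\xi\|$ and $\Delta^2=O(\varepsilon^2\sqrt{mu})$ with probability at least $1-2e^{-u}$. With $u=\log m$ this suffices for corollary 5.3(a). Part (b) requires $k_*\gtrsim\sqrt{mu}$. A restriction of this kind is present for linear problems as well [4, 10].

A sharper value can often be read off from the data, without knowing $\varepsilon$. We use the classical estimate of the variance from the residual of a projection.

**Lemma 6.1.** *Let $\xi=\varepsilon z$ be Gaussian. Let $P$ be a fixed orthogonal projector of rank $k$ in $Y$, and let $1\le u\le k\le cm$. For a sufficiently large absolute constant $C_3$ put*

$$\delta^2=\Big(1+C_3\frac{\sqrt{ku}}m\Big)V,\qquad V=\frac m{m-k}\,\|(I-P)b_0\|^2.$$

*Then, with probability at least $1-Ce^{-u}$, we have $\delta\ge\|\xi\|$ and*

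$$\Delta^2\le C\big(\varepsilon^2\sqrt{ku}+\|(I-P)(F(x^\dagger)-F(x_0))\|^2\big).$$

**Proof.** Let $f=(I-P)(F(x^\dagger)-F(x_0))$. Then

$$V-\|\xi\|^2=\frac m{m-k}\big(\|f\|^2+2\langle\xi,f\rangle\big)+\Big(\frac k{m-k}\|(I-P)\xi\|^2-\|P\xi\|^2\Big).$$

With the stated probability, three estimates hold by the Gaussian tail bound and (P1):

* $|\langle\xi,f\rangle|\le\varepsilon\sqrt{2u}\,\|f\|$;
* the last bracket has modulus at most $C\varepsilon^2\sqrt{ku}$;
* $m/4\le\|z\|^2\le4m$.

Consequently

$$-C\varepsilon^2\sqrt{ku}\le V-\|\xi\|^2\le C\varepsilon^2\sqrt{ku}+4\|f\|^2 .$$

For small $c$ this gives $\varepsilon^2m/8\le V\le C\varepsilon^2m+4\|f\|^2$. Both assertions follow. □

## 7. A model problem

We consider the discrete problem of [15, section 7]. The coefficient $c$ in $-\Delta u+cu=f$, with Dirichlet data on the unit square, is sought from the values of $u$ on a uniform grid with $m$ interior points. Both $X$ and $Y$ carry the discrete $L^2$ norm. Let $\mathsf A$ be the five-point matrix of the negative Laplacian and put $\mathsf L_c=\mathsf A+\operatorname{diag}(c)$. With the boundary data absorbed into $f$,

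$$F(c)=u_c=\mathsf L_c^{-1}f,\qquad F'(c)h=-\mathsf L_c^{-1}(u_ch).$$

The continuous problem is treated in [9]. We need constants which do not depend on $m$. For a grid function $u$, including its boundary values, let $[u]$ be the sum of its maximum norm, the discrete $L^4$ norm of its first difference quotients, and the discrete $L^2$ norm of its five-point Laplacian.

**Lemma 7.1.** *Suppose that, uniformly in $m$, the coefficient $c^\dagger$ is nonnegative and bounded, $[u_{c^\dagger}]$ is bounded, and $u_{c^\dagger}$ is bounded below by a positive constant. Then, after a fixed scaling of $F$, condition (2.1) holds with $\rho$ and $C_Q$ independent of $m$. Moreover, $\|F'(c)h\|\asymp\|\mathsf A^{-1}h\|$ on $B$, and $\lambda_j\asymp j^{-2}$.*

**Proof.** Let $\phi$ vanish on the boundary. The discrete sine expansion and the Hausdorff–Young inequality give $[\phi]\le C\|\mathsf A\phi\|$.

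The discrete product rule and Hölder's inequality give $[uv]\le C[u][v]$. Applied to $u\cdot(1/u)=1$, the product rule also bounds $[1/u]$ when $u$ is bounded away from zero. In particular $\|\mathsf A(u\phi)\|\le C[u]\,\|\mathsf A\phi\|$, and by transposition

$$\|\mathsf A^{-1}(uh)\|\le C[u]\,\|\mathsf A^{-1}h\| . \tag{7.1}$$

For small $\rho$ and $c\in B$ we have $\|\mathsf L_c\phi\|\asymp\|\mathsf A\phi\|$. Indeed, this holds for $c^\dagger$, and $\|(c-c^\dagger)\phi\|\le\rho[\phi]$. Transposition gives $\|\mathsf L_c^{-1}h\|\asymp\|\mathsf A^{-1}h\|\le C\|h\|_{L^1}$.

Next, $u_v-u_w=-\mathsf L_v^{-1}((v-w)u_w)$. Taking $w=c^\dagger$ shows that the bounds on the state persist on $B$ for small $\rho$. The same identity then gives $[u_v-u_w]\le C\|v-w\|$. By (7.1), $\|F'(w)h\|\asymp\|\mathsf A^{-1}h\|$. Finally,

$$(F'(v)-F'(w))h=-\mathsf L_v^{-1}\big((u_v-u_w)h\big)-\mathsf L_v^{-1}\big((v-w)\,F'(w)h\big).$$

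Both terms are bounded by $C\|v-w\|\,\|\mathsf A^{-1}h\|$, the first by (7.1) and the second by the $L^1$ estimate. This proves (2.1). The $j$th smallest eigenvalue of $\mathsf A$ is of order $j$, which gives the last assertion. □

Thus $\gamma=1$. Keep the noise level $\bar\delta$ fixed, and assume (5.5) and (5.6). If $\|\xi\|$ is known, corollary 5.3 gives

$$\|c^\dagger-c_N\|=O\big((\bar\delta/\sqrt m)^{4\kappa/(4\kappa+3)}\big) \tag{7.2}$$

with probability tending to one. The source condition of [15] is the case $\kappa=1/2$, where the exponent is $2/5$.

For Gaussian noise even the variance may be unknown. In lemma 6.1, let $P$ project onto the $k=\lceil m^{2/5}\rceil$ lowest sine modes. Since $\|\mathsf A(u_{c^\dagger}-u_{c_0})\|$ is bounded, the projection error is $O(1/k)$. For a fixed confidence parameter $u$ we get $\Delta^2=O(m^{-4/5})=O(\varepsilon^2k_*)$ for every $\kappa\le1/2$. By the proof of corollary 5.3(b), the rate (7.2) then holds with probability at least $1-Ce^{-u}-o(1)$, with a constant depending on $u$.

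The particular state used in the computations of [15] vanishes at the centre of the square, so lemma 7.1 does not cover it.

## 8. Discussion and conclusion

The deterministic theory of inexact Newton regularization was developed in [7, 15–17] and unified in [12]. Optimal worst-case rates were proved by Hanke [8] for the Levenberg–Marquardt scheme and by Jin [11] for several inner schemes. These results concern $\delta\to0$ with $R$ bounded away from one. They give no improvement when measurements are added at a fixed noise level. The linear decrease of the residuals, which is central in [15], survives here as the decrease (4.16) of their excess over $\delta^2$.

For linear problems with white noise, Blanchard, Hoffmann and Reiß [4] analysed stopping at the expected norm of the noise. Hucker and Reiß [10] did the same for cg. The use of such a sharp stopping level is taken from this work.

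For nonlinear problems with random noise, the closest results known to us are the following.

* Bauer, Hohage and Munk [2] treat the iteratively regularized Gauss–Newton method, which contains an additional stabilizing term. They obtain the rates of the linearized problem with an *a priori* stopping index. With Lepskiĭ's principle they lose a logarithmic factor.
* Abhishake, Mücke and Helin [1] obtain optimal rates for gradient descent under random design. They assume a range condition of type (1.2) and a Hölder source condition. Their stopping index is chosen from the smoothness and decay exponents.
* Penalized least squares estimators, defined as global minimizers, are studied in [3, 14]. Controlling the noise by a localized empirical process, as in lemma 5.1, is standard in that setting [14].

Theorem 5.2 needs no source condition and no added term. Its rules use only residual norms, and its error bound has no logarithmic factor. It also covers the accelerated inner schemes. We know of no earlier result of this kind for a nonlinear problem.

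Two observations carry the proof. Lemma 2.1 shows that the family of all linearizations is statistically no more complex than a single one. Related inequalities occur as hypotheses in [5], whereas here they follow from (1.2). Inequality (4.13) makes the accumulated linearization errors harmless for every small initial error.

The results have definite limits. They are local, and (2.1) must hold for the operator which produces the $m$ measurements. The function $\varphi$ does not detect smoothness beyond $\kappa=1/2$. The truncated singular value decomposition violates (3.1), and cg is covered only with the safeguard. The minimax rate requires a small slack $\Delta$, as discussed in section 6. Finally, the constants in the second phase of the iteration are crude, and no numerical experiments have been carried out.
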